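\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm{F}}
\newcommand{\DP}{\mtx{D}_\mu\mtx{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Transition matrices via return times]{Error Bounds for Markov
Transition Matrices\\ via Return Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic error bounds
of Huang and Li for the maximum likelihood and symmetric counting
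estimators of a Markov transition matrix, with their constants. The
crossings of a fixed edge form a renewal process, and one linear equation
controls the generating function of its return time. This replaces both
the spectral analysis on path spaces and the scalar and matrix
concentration inequalities for Markov chains.
\end{abstract}
\maketitle

\section{Introduction}

The usual way to learn a Markov chain from data is to count its jumps.
Consider a chain $\{x_k\}_{k\ge1}$ on a set $\Omega$ of $d\ge2$ states,
with initial distribution $\nu$, irreducible transition matrix
$\mtx P=[p(u,v)]$ and invariant distribution $\mu$. Maximum likelihood
estimation (MLE) is based on the matrix $\mtx R_n$ of frequencies
\[
 r_n(u,v)=\frac1n\,\#\{k\le n:\ x_k=u,\ x_{k+1}=v\},
\]
which approximates $\DP=[\mu(u)p(u,v)]$. Huang and Li \cite{HL} bounded
its error through the iterated Poincar\'e gap (IP gap) $\eta_p(\mtx P)$,
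a quantity that is positive even for periodic chains. Below, $C$ and $c$
are positive absolute constants.

\begin{theorem}[Huang--Li]\label{thm:intro1}
For all $t>0$ and $u,v\in\Omega$,
\[
 \PP\{|r_n(u,v)-\mu(u)p(u,v)|\ge t\}
 \le C\|\nu/\mu\|_\infty\, e^{-c\,\eta_p(\mtx P)nt^2},
\]
and $\E\|\mtx R_n-\DP\|_\F^2\le C\|\nu/\mu\|_\infty/(n\eta_p(\mtx P))$.
\end{theorem}

For a reversible $\mtx P$ with spectral gap $\eta(\mtx P)$, they also
introduced symmetric counting estimation (SCE), whose output $\mtx H_n$
is a symmetric matrix.

\begin{theorem}[Huang--Li]\label{thm:intro2}
For all $t>0$,
\[
 \PP\{\|\mtx H_n-\DP\|\ge t\}
 \le Cd^{2-\pi/4}\|\nu/\mu\|_\infty\, e^{-c\,\eta(\mtx P)nt^2},
\]
and $\E\|\mtx H_n-\DP\|_\F^2\le C\|\nu/\mu\|_\infty/(n\eta(\mtx P))$.
\end{theorem}

The tail bounds are proved in \cite{HL} by lifting the chain to two spaces
of pairs, estimating the gaps of the lifted chains, and invoking a scalar
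Bernstein inequality \cite{HLb} for MLE and a matrix Bernstein inequality
\cite{NSW} for SCE.

Our proof uses none of these steps. Each time the chain jumps from $u$ to
$v$, it starts afresh at $v$. The time of the $m$-th such jump is
therefore a sum of \emph{independent} variables, and the ordinary Chernoff
argument applies to it. The only input needed is the generating function
of one return time. It solves a linear equation involving
$(1+\eps)\Id-\mtx P$, and the IP gap controls the inverse of this operator
on mean-zero functions. The same lemma covers SCE. No matrix concentration
is needed: the squared error of each entry is small compared with the sum
of its true and empirical masses, and these masses add up to $2$.

Section~\ref{sec:main} fixes notation, states the theorems with their
explicit constants, and discusses earlier work. Section~\ref{sec:renewal}
estimates the return times. Section~\ref{sec:bounds} deduces the error
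bounds.

\section{Non-asymptotic estimates for counting estimators}\label{sec:main}

\subsection{Fundamentals}

\subsubsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius
norms, $\mtx E_{uv}$ for the matrix units, and $\mtx D_\mu$ for the
diagonal matrix with diagonal $\mu$. For a distribution $\beta$ and a
function $h$ on $\Omega$, put $\beta(h)=\sum_x\beta(x)h(x)$ and
$\bar h=h-\mu(h)$. Let $\langle g,h\rangle_\mu=\mu(gh)$, with norm
$\|\cdot\|_\mu$. The functions with $\mu(h)=0$ form the space
$L^0_{2,\mu}$, and $\|\mtx A\|_0$ is the norm of an operator on this
space. A subscript on $\PP$ or $\E$ specifies the law of $x_1$.

\subsubsection{Spectral gaps}
The matrix $\mtx P$ preserves $L^0_{2,\mu}$, and $\|\mtx P\|_0\le1$ by
Jensen's inequality. Its IP gap and its absolute gap are
\[
 \eta_p(\mtx P)=\min_{0\ne h\in L^0_{2,\mu}}
 \frac{\|(\Id-\mtx P)h\|_\mu}{\|h\|_\mu},
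 \qquad \eta_a(\mtx P)=1-\|\mtx P\|_0 .
\]
We have $0<\eta_p(\mtx P)\le2$, since an irreducible $\mtx P$ fixes only
the constants. If $\mtx P$ is reversible, that is,
$\mu(u)p(u,v)=\mu(v)p(v,u)$ for all $u,v$, then its second largest
eigenvalue is denoted by $1-\eta(\mtx P)$, and
$\eta(\mtx P)=\eta_p(\mtx P)$.

\subsubsection{Symmetric counting}
For reversible $\mtx P$, the SCE algorithm of \cite{HL} runs as follows.
Start from $x_1\sim\nu$. At step $k$, draw $y_k\sim p(x_k,\cdot)$, record
the unordered pair $e_k=\{x_k,y_k\}$, and let $x_{k+1}$ be $x_k$ or $y_k$
according to a fair coin. Pairs $\{u,u\}$ are allowed. The estimator is
\[
 \mtx H_n=\frac1{2n}\sum_{k=1}^n(\mtx E_{x_ky_k}+\mtx E_{y_kx_k}).
\]

\subsection{Main results}
The next two statements are Theorems 2.1 and 2.2 of \cite{HL}. They imply
Theorems~\ref{thm:intro1} and~\ref{thm:intro2}, because neither the gaps
nor the errors can exceed $2$.

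\begin{theorem}\label{thm:MLE}
Let $\mtx P$ be irreducible, and put
$\gamma=\eta_p(\mtx P)/(1+\eta_p(\mtx P))$.
\begin{enumerate}
\item Almost surely, $\mtx R_n\to\DP$.
\item For $t>0$, $u,v\in\Omega$ and $q=\mu(u)p(u,v)$,
\[
 \PP\{|r_n(u,v)-q|\ge t\}\le2\|\nu/\mu\|_\infty
 \exp\left(\frac{-n\gamma t^2}{4\sqrt{(2+6\gamma)^2q+t^2}}\right).
\]
\item The mean square error satisfies
\[
 \E\|\mtx R_n-\DP\|_\F^2\le\|\nu/\mu\|_\infty
 \min\left\{\frac{4+\eta_p(\mtx P)}{n\eta_p(\mtx P)},
 \frac{2+\eta_a(\mtx P)}{n\eta_a(\mtx P)}\right\}.
\]
For reversible $\mtx P$, the minimum may be replaced by
$(2+\eta(\mtx P))/(n\eta(\mtx P))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:SCE}
Let $\mtx P$ be irreducible and reversible, and put $\eta=\eta(\mtx P)$.
\begin{enumerate}
\item The sequence $\{e_k\}$ is a reversible Markov chain, and
$\mtx H_n\to\DP$ almost surely.
\item For $t>0$,
\[
 \PP\{\|\mtx H_n-\DP\|\ge t\}\le2\|\nu/\mu\|_\infty d^{2-\frac\pi4}
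 \exp\left(\frac{-n\eta t^2}{128\pi^{-2}(2-\eta/2)+1024\pi^{-3}t}\right).
\]
\item $\E\|\mtx H_n-\DP\|_\F^2\le\|\nu/\mu\|_\infty(4-\eta)/(n\eta)$.
\end{enumerate}
\end{theorem}

\subsection{Related works}
Chatterjee \cite{Cha} used the IP gap to bound the variance of empirical
averages. The Bernstein inequality behind Theorem~\ref{thm:MLE}(2) was
proved in \cite{HLb} by a recursion in $n$ for the moment generating
function. Zhu \cite[Corollary 3.3]{Zhu}, who traces the gap back to
Dinwoodie, has since obtained the classical variance term, with larger
constants. That proof perturbs a Feynman--Kac resolvent by a Neumann
series, continues its positivity, and then passes from a geometrically
distributed time to a fixed one. Our Lemma~\ref{lem:return} shares with it
the splitting of a resolvent equation into its mean and its mean-zero
part. Here, however, the equation is solved exactly, and independence
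gives the bound at a fixed time directly.

The matrix inequality of Neeman, Shi and Ward \cite{NSW} behind
Theorem~\ref{thm:SCE}(2) rests on a multi-matrix Golden--Thompson
inequality. Kachaiev \cite{Kac} recently shortened the proof of its
Hoeffding counterpart by a low-rank resolvent argument, which still uses
that inequality and an absolute gap. All these results apply to general
observables. Our argument uses the regeneration at an edge and does not
reprove them.

Regeneration itself is classical and goes back to Doeblin. The passage
between counts and renewal times is as in Feller \cite{Fel}, and
\eqref{eq:split} below is the splitting condition of Nummelin \cite{Num}
and Athreya--Ney \cite{AN}. Adamczak and Bednorz \cite{AB} use
regeneration to prove concentration under integrability or drift
conditions. For links between hitting times and spectral quantities, see
Aldous--Brown \cite{AlB} in the reversible case, and Hermon \cite{Her} and
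van Belle--Klimovsky \cite{BK} in general. What we add is the explicit
return time estimate of Lemma~\ref{lem:return}, and the observation that
it yields the tail bounds for both estimators. Our variance calculation is
a shortened form of those in \cite{Cha,HL}.

\section{Renewal processes on edges}\label{sec:renewal}

\subsection{Construction}
Fix a pair $e$, ordered for MLE and unordered for SCE. Let $\xi_k=1$ if
step $k$ records $e$, and $\xi_k=0$ otherwise. For either estimator,
$\{x_k\}$ is a Markov chain whose transition matrix $\mtx K$ preserves
$\mu$. Given the past, the law of $(\xi_k,x_{k+1})$ depends only on $x_k$,
and
\begin{equation}\label{eq:split}
 \PP\{\xi_k=1,\ x_{k+1}=y\mid x_k=x\}=f(x)\beta(y)
\end{equation}
for a function $f$ and a distribution $\beta$. The table lists these
objects, together with three constants used below.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
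 &\text{MLE, } e=(u,v)&\text{SCE, } e=\{u,v\}\\ \hline
 \mtx K&\mtx P&(\Id+\mtx P)/2\\
 f\ \text{(zero elsewhere)}&f(u)=p(u,v)&f(u)=p(u,v),\ f(v)=p(v,u)\\
 \beta&\delta_v&(\delta_u+\delta_v)/2\\
 a=\eta_p(\mtx K)&\eta_p(\mtx P)&\eta/2\\
 \kappa&1&1-\eta/2\\
 \gamma=a/(a+\kappa)&\eta_p(\mtx P)/(1+\eta_p(\mtx P))&\eta/2
\end{array}
\]
In both columns $\gamma\le\min\{a,1\}$. The true and empirical masses of
$e$ are
\[
 q=\mu(f),\qquad \hat q=\frac1n\sum_{k=1}^n\xi_k .
\]
We add a subscript $e$ when the pair varies. For SCE, detailed balance
gives
\begin{equation}\label{eq:balance}
 \mu(x)f(x)=q\beta(x),\qquad x\in\Omega .
\end{equation}
If $q\in\{0,1\}$, then $\hat q=q$ almost surely, so we assume $0<q<1$ in
this section.

Let $T_1<T_2<\cdots$ be the times $k$ with $\xi_k=1$. By
\eqref{eq:split}, the state $x_{T_m+1}$ has law $\beta$ independently of
what came before. By the strong Markov property,
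$T_1,\,T_2-T_1,\,T_3-T_2,\dots$ are independent, and all but the first
have the law of $T_1$ under $\PP_\beta$.

\subsection{Spectral estimates for the return time}
We begin with an application of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:CS}
Every linear operator $\mtx A$ on $L^0_{2,\mu}$ satisfies
$|\beta(\mtx A\bar f)|\le\kappa(1-q)\|\mtx A\|_0$.
\end{lemma}

\begin{proof}
Let $g\in L^0_{2,\mu}$. Under $\PP_\mu$ we have $\Var\xi_1=q(1-q)$ and
\[
 \langle\bar f,g\rangle_\mu=\Cov(\xi_1,g(x_1)),\qquad
 q\beta(g)=\Cov(\xi_1,g(x_2)).
\]
Both are at most $\sqrt{\kappa q(1-q)}\,\|g\|_\mu$ in absolute value. For
MLE this is immediate. For SCE, by \eqref{eq:balance}, both equal the
covariance of $\xi_1$ with $(g(x_1)+g(y_1))/2$, a variable of variance
$\langle g,\mtx Kg\rangle_\mu\le\kappa\|g\|_\mu^2$. The first bound with
$g=\bar f$ gives $\|\bar f\|_\mu\le\sqrt{\kappa q(1-q)}$. Now apply the
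second to $g=\mtx A\bar f$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:return}
For $\eps>-\gamma q$ with $\eps\neq0$,
\[
 \varphi:=\E_\beta(1+\eps)^{-T_1}\le1-\frac{\eps}{q+\eps/\gamma},\qquad
 \psi:=\E_\mu(1+\eps)^{-T_1}\le\max\Big\{1,\frac q{q+\eps/\gamma}\Big\}.
\]
\end{lemma}

\begin{proof}
For every $\eps>-\gamma q$, including $\eps=0$, we have
\[
 \|((1+\eps)\Id-\mtx K)g\|_\mu\ge(1-q)a\|g\|_\mu,\qquad g\in L^0_{2,\mu}.
\]
For $\eps\ge0$ this follows from $\langle g,(\Id-\mtx K)g\rangle_\mu\ge0$,
and for $\eps<0$ from $|\eps|\le aq$. So $(1+\eps)\Id-\mtx K$ has an
inverse $\mtx G$ on $L^0_{2,\mu}$, and by Lemma~\ref{lem:CS},
\[
 b:=1+\beta(\mtx G\bar f)\le1+\kappa/a=1/\gamma .
\]
Suppose that $((1+\eps)\Id-\mtx K)h=cf$ for a function $h$ and a number
$c$. Taking the mean and the mean-zero part, and then using
$\beta(h)=\mu(h)+\beta(\bar h)$, we find
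\begin{equation}\label{eq:solve}
 \eps\mu(h)=cq,\qquad \bar h=c\,\mtx G\bar f,\qquad
 \eps(c+\beta(h))=c(q+b\eps).
\end{equation}

Let $\mtx Q=\mtx K-f\beta^{\mathrm T}$ be the substochastic matrix of the
steps with $\xi_k=0$, so that $\PP_x\{T_1=k\}=(\mtx Q^{k-1}f)(x)$. Its
spectral radius is at most $1-\gamma q$. Indeed, the spectral radius of a
nonnegative matrix is an eigenvalue (Perron--Frobenius), so otherwise
$\mtx Qh=(1+\eps)h$ for some real $h\ne0$ and some
$\eps\in(-\gamma q,0]$. Then \eqref{eq:solve} holds with $c=-\beta(h)$.
As $q+b\eps\ge q+\eps/\gamma>0$, it forces $c=0$. Thus $h$ is constant and
$\beta(h)=0$, a contradiction.

For $\eps$ as in the statement, $h(x)=\E_x(1+\eps)^{-T_1}$ is therefore
finite and solves $((1+\eps)\Id-\mtx Q)h=f$. Since $\beta(h)=\varphi$,
equation \eqref{eq:solve} holds with $c=1-\varphi$ and gives
\[
 1-\varphi=\frac{\eps}{q+b\eps},\qquad \psi=\frac q{q+b\eps}.
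\]
The denominator is positive because $\psi>0$. Whatever the sign of $\eps$,
the first fraction decreases when $b$ is raised to $1/\gamma$, which
bounds $\varphi$. Finally, $\psi\le1$ if $\eps>0$, and
$q+b\eps\ge q+\eps/\gamma$ if $\eps<0$.
\end{proof}

\section{Non-asymptotic error bounds}\label{sec:bounds}

The law $\PP_\nu$ has density $\nu(x_1)/\mu(x_1)\le\|\nu/\mu\|_\infty$
with respect to $\PP_\mu$. It thus suffices to prove the theorems for
$\nu=\mu$, which we assume from now on.

\subsection{Tail bounds}
Both tails of $\hat q$ come from Markov's inequality for a renewal time.

\begin{lemma}\label{lem:tail}
The probabilities $\PP\{\hat q\le r\}$ for $0\le r<q$, and
$\PP\{\hat q\ge r\}$ for $r>q$, are at most
\[
 2\exp\left(-\frac{n\gamma(r-q)^2}{2(r+q)}\right).
\]
\end{lemma}

\begin{proof}
We may assume $0<q<1$. Put $\eps=\gamma(r-q)/2$ and
$\theta=\gamma(r-q)/(r+q)$, so that the claimed bound is
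$2e^{n\eps-nr\theta}$. Since $q+\eps/\gamma=(r+q)/2$,
Lemma~\ref{lem:return} gives $\varphi\le1-\theta\le e^{-\theta}$.

If $r<q$, then $\eps,\theta<0$ and $\psi\le2$. With $m=\lfloor nr\rfloor$,
\[
 \PP\{\hat q\le r\}=\PP\{T_{m+1}>n\}
 \le(1+\eps)^n\psi\varphi^m\le2e^{n\eps-nr\theta}.
\]
If $r>q$, then $\eps,\theta>0$ and $\psi\le1$. When $nr\le1$ the claimed
bound is at least $2e^{-1/2}>1$. Otherwise $m=\lceil nr\rceil\ge2$, and
\[
 \PP\{\hat q\ge r\}=\PP\{T_m\le n\}\le(1+\eps)^n\psi\varphi^{m-1}
 \le(1-\theta)e^{2\theta}\,e^{n\eps-m\theta}\le2e^{n\eps-nr\theta},
\]
because $(1-\theta)e^{2\theta}\le e/2$.
\end{proof}

To match the prefactors in \cite{HL}, note that a probability bounded by
$B$ is also bounded by $B^\alpha$ for every $0<\alpha\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:MLE}(1) and (2)]
Apply Lemma~\ref{lem:tail} with $r=q\pm t$. If $r\notin[0,1]$, the
corresponding tail is empty. Otherwise
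$(r+q)^2=4qr+t^2\le4q+t^2$. Hence
\begin{equation}\label{eq:entry}
 \PP\{|\hat q-q|\ge t\}
 \le4\exp\left(\frac{-n\gamma t^2}{2\sqrt{4q+t^2}}\right).
\end{equation}
Taking the square root of the right side gives (2), with $4$ in place of
$(2+6\gamma)^2$. The bound is summable in $n$, so the Borel--Cantelli
lemma gives (1).
\end{proof}

We now pass from entries to matrices. Let $\mtx\Delta$ be $\mtx R_n-\DP$
or $\mtx H_n-\DP$. It is a combination, with coefficients $\hat q_e-q_e$,
of the matrices $\mtx E_{uv}$ or $(\mtx E_{uv}+\mtx E_{vu})/2$. These are
orthogonal and have Frobenius norm at most $1$, so
\begin{equation}\label{eq:frob}
 \|\mtx\Delta\|_\F^2\le\sum_e(\hat q_e-q_e)^2,\qquad
 \sum_e\hat q_e=\sum_e q_e=1 .
\end{equation}
Only pairs with $q_e>0$ need be included. If $\|\mtx\Delta\|_\F\ge t$,
then by \eqref{eq:frob} one of them satisfies
\[
 \frac{(\hat q_e-q_e)^2}{\hat q_e+q_e}\ge\frac{t^2}2 .
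\]
The function $r\mapsto(r-q)^2/(r+q)$ decreases on $[0,q]$ and increases on
$[q,\infty)$. For each $e$, this event is therefore a union of at most two
tails, each of probability at most $2e^{-n\gamma t^2/4}$ by
Lemma~\ref{lem:tail}. There are $d^2$ ordered and $d(d+1)/2$ unordered
pairs, and we conclude that
\begin{align}
 \PP\{\|\mtx R_n-\DP\|_\F\ge t\}&\le4d^2e^{-n\gamma t^2/4},
 \label{eq:MLEfrob}\\
 \PP\{\|\mtx H_n-\DP\|_\F\ge t\}&\le2d(d+1)e^{-n\eta t^2/8}.
 \label{eq:SCEfrob}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:SCE}(1) and (2)]
The sequence $\{e_k\}$ is a Markov chain that moves from $e$ to $e'$ with
probability $\beta_e(f_{e'})$. By \eqref{eq:balance},
$q_e\beta_e(f_{e'})=\langle f_e,f_{e'}\rangle_\mu$ is symmetric in $e$ and
$e'$, so this chain is reversible. Almost sure convergence follows from
\eqref{eq:SCEfrob} and the Borel--Cantelli lemma.

Since $\|\cdot\|\le\|\cdot\|_\F$, part (2) only requires us to compare
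constants with \eqref{eq:SCEfrob}. Let $M$ be the denominator in the
exponent of (2). If $d\ge3$, then
$0\le\operatorname{tr}\mtx P\le1+(d-1)(1-\eta)$ gives $\eta\le3/2$, so
$M\ge160/\pi^2>16$. Take the square root of the bound in
\eqref{eq:SCEfrob} and use $\sqrt{2d(d+1)}\le2d\le2d^{2-\pi/4}$. If $d=2$,
then $\eta\le2$ gives $M\ge128/\pi^2$. Raise the bound to the power
$\pi^2/16$ and use $12^{\pi^2/16}<4.64<2^{3-\pi/4}$.
\end{proof}

\begin{remark}
Huang and Li ask in \cite[Section 2.4]{HL} for a tail bound on the whole
matrix $\mtx R_n$ in terms of the IP gap. Inequality \eqref{eq:MLEfrob} is
such a bound in the Frobenius norm, with no dependence on $d$ in the
exponent. We do not address concentration of the total variation error,
which they also discuss.
\end{remark}

\subsection{Dimension-free expectation bounds}
The mean square errors need only Lemma~\ref{lem:CS}.

\begin{proof}[Proof of Theorems~\ref{thm:MLE}(3) and~\ref{thm:SCE}(3)]
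Fix a pair with $0<q<1$. By \eqref{eq:split},
$\Cov(\xi_i,\xi_j)=q\beta(\mtx K^{j-i-1}\bar f)$ for $i<j$. On
$L^0_{2,\mu}$, define
\[
 \mtx A=\frac1n\sum_{1\le i<j\le n}\mtx K^{j-i-1}
 =(\Id-\mtx K)^{-1}(\Id-\mtx C),\qquad
 \mtx C=\frac1n\sum_{j=0}^{n-1}\mtx K^j .
\]
Lemma~\ref{lem:CS} gives
$n\Var\hat q=q(1-q)+2q\beta(\mtx A\bar f)\le q(1+2\kappa\|\mtx A\|_0)$.
Summing over the pairs and using \eqref{eq:frob}, we get
\[
 \E\|\mtx\Delta\|_\F^2\le\frac{1+2\kappa\|\mtx A\|_0}{n}.
\]
The first formula for $\mtx A$ gives
$\|\mtx A\|_0\le\sum_{k\ge0}\|\mtx K\|_0^k=1/\eta_a(\mtx K)$, and the
second gives $\|\mtx A\|_0\le2/a$. If $\mtx K$ is reversible, then
$\mtx C$ is self-adjoint with spectrum in $[0,1]$, because
$0\le\sum_{j=0}^{n-1}\lambda^j\le n$ for $\lambda\in[-1,1]$. In that case
$\|\mtx A\|_0\le1/a$. For MLE, $\kappa=1$, and these are the three claimed
bounds. For SCE, the last one gives $1+2\kappa/a=(4-\eta)/\eta$.
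\end{proof}

\end{document}
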